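# Square-Root Acceleration of the Mixed-Type Splitting Method for Absolute Value Equations with Stieltjes Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-type splitting (MTS) method of Fakharzadeh and Shams for $Ax-B|x|=b$ uses a diagonal auxiliary matrix $D_1$ and a strictly lower triangular one $L_1$, both nonnegative. We ask whether $L_1$ has been given the right sign. Let $B$ be diagonal, let $A-|B|$ be a Stieltjes matrix, and let $1-\delta$ be the spectral radius of its Jacobi matrix. For every ordering of the unknowns, we construct $D_1\ge0$ and $L_1\le0$, without fill-in, for which MTS converges globally with factor at most $1-c_0\sqrt\delta$. Here $c_0>0$ depends only on $\max_i|b_{ii}|/a_{ii}$. If the ratios $|b_{ii}|/a_{ii}$ are bounded away from zero, then all originally admissible auxiliary matrices have worst-case factor at least $1-O(\delta)$. So do the Picard method and the explicit SOR method with any parameter. The order $\sqrt\delta$ is optimal over the class, even among dense splittings. The construction also gives a modulus-based splitting with a square-root rate for every linear complementarity problem with a Stieltjes matrix.

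**AMS Subject Classification:** 65F10; 65H10; 90C33.

**Keywords and Phrases:** Absolute value equations, mixed-type splitting, Stieltjes matrix, global convergence rate, modulus-based method.

## 1 Introduction and background

Consider the absolute value equation (AVE)

$$Ax-B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1}$$

Its theory and its relation to the linear complementarity problem (LCP) are surveyed in [10]. A splitting $A=M-N$ gives the iteration

$$M(x^{(k+1)}-x^{(k)})=b-Ax^{(k)}+B|x^{(k)}|. \tag{2}$$

The choice $M=A$ is the Picard method [16]. Write $A=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and upper triangular. Following work on linear systems [13, 4], Fakharzadeh and Shams [7] proposed the MTS method

$$M=D+D_1+L_1-L, \tag{3}$$

where $D_1$ is diagonal, $L_1$ is strictly lower triangular, and

$$D_1\ge0,\qquad 0\le L_1\le L. \tag{4}$$

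They proved convergence and compared the method with the AOR splitting $M=(D-rL)/\omega$ and its special case $r=\omega$, the SOR splitting.

For linear systems with a Stieltjes matrix, the classical speed-up needs only $D_1$. Over-relaxation, that is $D_1\le0$ and $L_1=0$, reduces the number of iterations per digit from order $1/\delta$ to order $1/\sqrt\delta$. This is due to Young [20] for consistent orderings and to Kahan in general; see [17, Chapter 4].

The results we know for splittings of (1) show no such gain. For $B=I$, Ke and Ma [11] introduced the SOR-like method

$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\qquad y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|. \tag{5}$$

Chen, Yu and Han [3] optimized a global bound for it and obtained parameters $\omega\le1$. Bai's modulus-based methods [1] are instances of (2). Cvetković, Hadjidimos and Kostić [5] found that, in the sense of their analysis, the best modulus-based AOR method for $H_+$-matrices is Gauss–Seidel. The recent predictor–corrector method of Wang and Xia [18] also covers nonsymmetric monotone AVEs, but its guaranteed rate is quadratic in the monotonicity margin.

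Square-root rates are known for methods that carry a second sequence, such as Nesterov's method [14] and the AOR heavy-ball method of Wei and Chen [19]. These apply to the convex potential of a symmetric AVE [15]. The plain heavy-ball method shows that acceleration on linear problems need not survive a nonlinearity [9].

We ask whether the auxiliary matrices alone can accelerate the one-step iteration (2), and which restriction in (4) prevents it. For diagonal $B$ and a Stieltjes matrix $A-|B|$, the answer is the reverse of the linear one.

- If the ratios $|b_{ii}|/a_{ii}$ are bounded away from zero, SOR gives no change of order. Neither does any choice satisfying (4) (Theorem 5.6).
- Keeping $D_1\ge0$ and taking $L_1\le0$ gives a global square-root rate, in every ordering and with constants independent of $n$ (Theorem 5.3).
- No splitting has a better order on the whole class (Theorem 5.7).

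Theorem 5.10 extends the acceleration to the nondiagonal $B$ of the modulus-based method. To our knowledge, a global square-root rate on either class has not appeared in the literature for a triangular splitting (2).

Some ideas behind the proofs come from elsewhere. Acceleration through nonsymmetric dynamics is known for Markov chains [6] and has been studied for gradient flows [8]. Lyapunov functions with cross terms, and the use of cocoercivity between consecutive iterates, are standard for momentum methods [12, 19]. Our contribution is to produce this structure inside a triangular matrix with a prescribed pattern and ordering.

Section 2 collects preliminaries, and Section 3 recalls the MTS theory. Section 4 constructs the auxiliary matrices, and Section 5 contains the convergence and comparison theorems. Section 6 works out a model problem, and Section 7 concludes.

## 2 Preliminaries

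The symbol $\le$ denotes the entrywise order and $\preceq$ the semidefinite order. We write $\rho$ for the spectral radius, $\mathbf 1$ for the vector of ones, and $\|u\|_X^2=u^TXu$ for $X\succeq0$.

**Definition 2.1.** A *Z-matrix* has nonpositive off-diagonal entries. A *Stieltjes matrix* is a symmetric positive definite Z-matrix.

For a Stieltjes matrix $K$, put

$$\Delta=\operatorname{diag}(K),\qquad \delta=\lambda_{\min}(\Delta^{-1}K),\qquad \eta=\sqrt\delta,\qquad \|u\|=\|u\|_\Delta .$$

The Perron–Frobenius theorem [2] gives $0<\delta\le1$ and $\delta\Delta\preceq K\preceq2\Delta$. It also gives a vector

$$v\ge0,\qquad \|v\|=1,\qquad Kv=\delta\Delta v. \tag{6}$$

Except in Remark 5.9 and Section 5.3, we assume:

**(S)** $B$ is diagonal and $K=A-|B|$ is a Stieltjes matrix.

Then $U=L^T\ge0$. We put

$$\bar K=A+|B|,\qquad \sigma=\max_i\frac{2|b_{ii}|}{\Delta_i},\qquad \beta=\min_i\frac{|b_{ii}|}{a_{ii}},$$

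so that $\bar K\preceq K+\sigma\Delta\preceq(2+\sigma)\Delta$.

For $H\succeq K$, let $\mathcal F(K,H)$ be the class of $C^1$ functions $E$ such that $E-\frac12\|\cdot\|_K^2$ and $\frac12\|\cdot\|_H^2-E$ are convex.

**Lemma 2.2** ([14, Section 2.1]). *If $E\in\mathcal F(K,H)$ and $R=E(y)-E(x)-\nabla E(x)^T(y-x)$, then*

$$\max\{\|y-x\|_K^2,\ \|\nabla E(y)-\nabla E(x)\|_{H^{-1}}^2\}\le 2R\le\|y-x\|_H^2 .$$

Under (S), the function

$$E(x)=\tfrac12x^TAx-\tfrac12x^TB|x|-b^Tx \tag{7}$$

lies in $\mathcal F(K,\bar K)$ and has gradient $Ax-B|x|-b$. Hence (1) has a unique solution $x^*$.

**Definition 2.3.** Suppose (1) is uniquely solvable for every $b$. The *convergence factor* $\varrho(M)$ is the infimum of all $\gamma>0$ for which (2) satisfies

$$\|x^{(k)}-x^*\|\le C\gamma^k\|x^{(0)}-x^*\|$$

with $C$ independent of $b$, $x^{(0)}$ and $k$. For (5), the same definition is applied to the pair $(x,y)$.

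**Lemma 2.4.** *If $\varrho(M)<1$, then $\rho(I-M^{-1}(A-BS))\le\varrho(M)$ for every $S=\operatorname{diag}(\pm1)$. Under (S), this applies to $I-M^{-1}K$ and $I-M^{-1}\bar K$.*

**Proof.** Choose $b$ so that $x^*=S\mathbf 1$. Iterates that start sufficiently near $x^*$ remain in its orthant. There the error is multiplied by $I-M^{-1}(A-BS)$ at each step. □

## 3 Brief description of the MTS method

Let $A$ be a nonsingular M-matrix and let (4) hold. By [7, Theorem 5.5], MTS converges if $\rho(T)<1$, where $T=M^{-1}(N+|B|)$. The splitting $A-|B|=M-(N+|B|)$ is regular. Hence $\rho(T)<1$ if and only if $A-|B|$ is a nonsingular M-matrix [17, Chapter 3]. For symmetric $A$ and diagonal $B$, assumption (S) is therefore exactly the hypothesis of [7].

Under this hypothesis, the comparison theorem for regular splittings shows that $D_1=L_1=0$ minimizes $\rho(T)$ subject to (4).

The following computation motivates leaving (4). For

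$$K_0=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad W_0=\begin{pmatrix}1/2&0\\-1&1/2\end{pmatrix},$$

the map $I-(cW_0)^{-1}K_0$ preserves $x_2-x_1$ and adds $2(x_2-x_1)/c$ to both coordinates. Thus the difference of two neighbouring unknowns acts as a velocity. We shall add up such blocks, and take $c$ large so that the explicit term $B|x|$ cannot destabilize the iteration. A large $c$ makes $L_1$ nonpositive.

## 4 New auxiliary matrices for solving AVE

We may assume that $K\mathbf 1\ge0$. Otherwise, take a positive diagonal $V$ with $KV\mathbf 1\ge0$, for example $V=\operatorname{diag}(K^{-1}\mathbf 1)$, and replace $(A,B,b,x)$ by $(VAV,VBV,Vb,V^{-1}x)$. This preserves $\delta$, $\sigma$ and $\beta$. Scaling back preserves the signs and patterns of the auxiliary matrices.

Put $w_{ij}=-k_{ij}$ for $1\le i<j\le n$, and $w_{i,n+1}=(K\mathbf 1)_i$. Every vector is extended by a zero in position $n+1$. A sum without limits runs over $1\le i<j\le n+1$. Then

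$$u^TKz=\sum w_{ij}(u_i-u_j)(z_i-z_j),\qquad \|u\|^2=\sum w_{ij}(u_i^2+u_j^2).$$

Given $\Theta=\operatorname{diag}(\theta_i)$ with $\frac14\le\theta_i\le1$, define

$$o_i=\sum_{j>i}w_{ij},\qquad p_i=\sum_{j<i}\theta_jw_{ji},\qquad \Lambda=\operatorname{diag}\Big(\frac{\theta_io_i+p_i}2+\eta\Delta_i\Big),\qquad W=\Lambda-L\Theta .$$

We take $M=cW$, that is,

$$D_1=c\Lambda-D,\qquad L_1=L(I-c\Theta), \tag{8}$$

where $c$ satisfies

$$c\ge4(2+\sigma),\qquad 2\Lambda\preceq c\,W^T\bar K^{-1}W. \tag{9}$$

To keep $c$ bounded, $W^{-1}$ must be bounded. The following choice of $\Theta$ ensures this in every ordering.

**Algorithm 1.**

1. For $i=1,\dots,n$, choose $\theta_i\in\{\frac14,\frac34\}$ to maximize the modulus of the $i$th row sum of $W$,
$$s_i=\tfrac12(\theta_io_i-p_i)+\eta\Delta_i .$$
2. Choose $c$ satisfying (9), and define $D_1$ and $L_1$ by (8).
3. Starting from any $x^{(0)}$, compute
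$$(D+D_1+L_1-L)x^{(k+1)}=(D_1+L_1+U)x^{(k)}+B|x^{(k)}|+b .$$

Step 1 is well defined because $p_i$ involves only earlier choices. Once the scaling and $\delta$ are known, it costs one pass over the nonzero entries of $A$. A positive lower bound for $\delta$ may replace $\delta$ in the algorithm and in Theorem 5.3.

For the analysis, put $Y=\operatorname{diag}(\theta_io_i)$, $Q=\Lambda-Y$ and $F=Y-L\Theta$. Then $W=Q+F$, and expansion gives

$$W+W^T=\Phi+2\eta\Delta,\qquad \|u\|_\Phi^2=\sum\theta_iw_{ij}(u_i-u_j)^2,\qquad u^TFz=\sum\theta_iw_{ij}(u_i-u_j)z_i . \tag{10}$$

By the Cauchy–Schwarz inequality,

$$|u^TFz|\le\|u\|_\Phi\|z\|_Y . \tag{11}$$

Also $\frac14K\preceq\Phi\preceq K$, $Y\preceq\Delta$ and $\frac18\Delta\preceq\Lambda\preceq\frac32\Delta$. For the choice in Algorithm 1 we have moreover $\Phi\preceq\frac34K$ and $Y\preceq\frac34\Delta$.

## 5 Convergence analysis and theoretical comparisons

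**Lemma 5.1.** *The matrix $W$ of Algorithm 1 satisfies $\|Wu\|_{\Delta^{-1}}\ge\|u\|/625$ for all $u$.*

**Proof.** The two candidates for $s_i$ differ by $o_i/4$, so $|s_i|\ge o_i/8$. Let $\|u\|=1$ and $t=\|Wu\|_{\Delta^{-1}}$. By (10), $\|u\|_\Phi^2\le2u^TWu\le2t$, and hence $\|u\|_K^2\le8t$. We have

$$(Wu)_j=s_ju_j+\sum_{i<j}\theta_iw_{ij}(u_j-u_i).$$

Multiply by $\operatorname{sign}(s_j)u_j$, sum over $j$, and apply the Cauchy–Schwarz inequality. This gives

$$\frac18\sum_{j=1}^no_ju_j^2\le\sum_{j=1}^n|s_j|u_j^2\le t+\sqrt{2t}\sqrt{3/4}\le t+\tfrac54\sqrt t .$$

Therefore

$$1=2\sum_{i=1}^no_iu_i^2+\sum w_{ij}(u_j-u_i)(u_j+u_i)\le16t+20\sqrt t+\sqrt2\,\|u\|_K\le16t+24\sqrt t .$$

The right side is less than $1$ when $t\le1/625$. □

The next lemma is stated for a general matrix $G$, since it is needed again in Section 5.3.

**Lemma 5.2.** *Let $K$ be a Stieltjes matrix, and let $E\in\mathcal F(K,H)$ have minimizer $x^*$. Let $c\ge4$ and $G=Q+F$ with $Q$ symmetric. Suppose that*

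*(a) $G+G^T=\Phi+2\eta\Delta$ with $0\preceq\Phi\preceq K$;*

*(b) $|u^TFz|\le\|u\|_\Phi\|z\|_Y$ for all $u,z$, where $0\preceq Y\preceq\Delta$;*

*(c) $2(Q+Y)\preceq c\,G^TH^{-1}G$.*

*Then the iteration $cG(x^{(k+1)}-x^{(k)})=-\nabla E(x^{(k)})$ satisfies*

$$\|x^{(k)}-x^*\|_K\le4\Big(1-\frac{\sqrt\delta}{8c}\Big)^k\|x^{(0)}-x^*\|_H . \tag{12}$$

**Proof.** By (a), $G$ is nonsingular and

$$q(u):=u^TQu=\tfrac12\|u\|_\Phi^2+\eta\|u\|^2-u^TFu .$$

By (b), $2q(u)+\|u\|_Y^2\ge(\|u\|_\Phi-\|u\|_Y)^2\ge0$. Together with (c), this gives

$$|q(u)|\le q(u)+\|u\|_Y^2\le\tfrac c2\|Gu\|_{H^{-1}}^2 . \tag{13}$$

Conditions (a) and (b) also give

$$\eta\|u\|^2-\|u\|_K\|u\|\le q(u)\le\tfrac12\|u\|_K^2+\eta\|u\|^2+\|u\|_K\|u\| .$$

Since $\eta\le1$ and $\eta\|u\|\le\|u\|_K\le\sqrt2\|u\|$, it follows that

$$q(u)\le4\|u\|^2,\qquad -\tfrac14\|u\|_K^2\le\eta\,q(u)\le\tfrac52\|u\|_K^2 . \tag{14}$$

Write $e_k=x^{(k)}-x^*$, $u_k=e_{k+1}-e_k$, $E_k=E(x^{(k)})-E(x^*)$ and $g_k=\nabla E(x^{(k)})=-cGu_k$. Define

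$$\mathcal V_k=E_k+\tfrac c2q(u_k)+\tfrac\eta2q(e_k).$$

Lemma 2.2 bounds both $\|g_k\|_{H^{-1}}^2$ and $\|e_k\|_K^2$ by $2E_k$. By (13), the second term of $\mathcal V_k$ has modulus at most $E_k/2$. By (14), the third lies between $-E_k/4$ and $5E_k/2$. Hence

$$\tfrac14E_k\le\mathcal V_k\le4E_k . \tag{15}$$

Let $d=u_{k+1}-u_k$. Lemma 2.2, with $x=x^{(k+1)}$ and $y=x^{(k)}$, gives

$$E_{k+1}-E_k\le-c\,u_k^TGu_{k+1}-\tfrac{c^2}2\|Gd\|_{H^{-1}}^2 .$$

By (a) and (b),

$$\begin{aligned}u_k^TGu_{k+1}&=\tfrac12\|u_k\|_\Phi^2+\eta\|u_k\|^2+u_k^TQd+u_k^TFd\\&\ge\eta\|u_k\|^2+\tfrac12\big(q(u_{k+1})-q(u_k)\big)-\tfrac12\big(q(d)+\|d\|_Y^2\big).\end{aligned}$$

Combining these inequalities and applying (13) to $d$, we obtain

$$E_{k+1}-E_k+\tfrac c2\big(q(u_{k+1})-q(u_k)\big)\le-c\eta\|u_k\|^2 . \tag{16}$$

Lemma 2.2 also gives $g_k^Te_k\ge E_k+\frac12\|e_k\|_K^2$. Using (b), (14) and $c\ge4$, we find

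$$\begin{aligned}\tfrac c2\big(q(e_{k+1})-q(e_k)\big)&=-g_k^Te_k-c\,e_k^TFu_k+\tfrac c2q(u_k)\\&\le-E_k-\tfrac12\|e_k\|_K^2+c\|e_k\|_K\|u_k\|+2c\|u_k\|^2\\&\le-E_k+c^2\|u_k\|^2 .\end{aligned}$$

Multiply this by $\eta/c$ and add (16). The terms in $\|u_k\|^2$ cancel, so

$$\mathcal V_{k+1}\le\mathcal V_k-\frac\eta cE_k\le\Big(1-\frac\eta{4c}\Big)\mathcal V_k .$$

By (15), $E_k\le16(1-\eta/(4c))^kE_0$. Now (12) follows from $\|e_k\|_K^2\le2E_k$ and $2E_0\le\|e_0\|_H^2$. □

**Theorem 5.3.** *Assume (S). Let $\frac14\le\theta_i\le1$, and let $c$ satisfy (9). Then the matrices (8) satisfy $D_1\ge0$ and $L_1\le0$, and $L_1$ vanishes wherever $L$ does. For all $b$ and $x^{(0)}$, the MTS iterates satisfy*

$$\|x^{(k)}-x^*\|_K\le4\Big(1-\frac{\sqrt\delta}{8c}\Big)^k\|x^{(0)}-x^*\|_{\bar K}.$$

*For the $\Theta$ of Algorithm 1, the value $c=3\cdot625^2(2+\sigma)$ satisfies (9). With this value,*

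$$\varrho(M)\le1-10^{-7}\frac{\sqrt\delta}{2+\sigma}.$$

**Proof.** The signs follow from $c\theta_i\ge1$ and $c\Lambda\ge(1+\sigma/2)\Delta\ge D$. The statement on the pattern is clear from (8).

Apply Lemma 5.2 to the function (7), with $G=W$ and $H=\bar K$. Its hypotheses are (10), (11) and (9), because $Q+Y=\Lambda$. Finally, $2\Lambda\preceq3\Delta$, while Lemma 5.1 gives $W^T\bar K^{-1}W\succeq\Delta/(625^2(2+\sigma))$. □

This constant covers all matrices and orderings, and we have not optimized it. A much smaller $c$ suffices for a *red–black ordering*, in which $L=\begin{pmatrix}0&0\\ *&0\end{pmatrix}$ with square diagonal blocks.

**Corollary 5.4.** *Assume (S) and a red–black ordering. Then*

$$M=(8+24\sigma)\big[(\tfrac12+\sqrt\delta)\Delta-L\big]\qquad\text{satisfies}\qquad\varrho(M)\le1-\frac{\sqrt\delta}{64(1+3\sigma)} .$$

**Proof.** Take $\Theta=I$, so that $\Lambda=\lambda\Delta$ with $\lambda=\frac12+\eta$. To check (9), we may normalize $\Delta=I$ by a diagonal congruence. Then $\|L\|_2=\|L+L^T\|_2\le1$ and $W^{-1}=\lambda^{-1}(I+L/\lambda)$. Moreover,

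$$\|I+L/\lambda\|_2^2\le\left\|\begin{pmatrix}1&0\\2&1\end{pmatrix}\right\|_2^2<6 .$$

Since $\bar K\preceq W+W^T+\sigma I$ and $\lambda\ge\frac12$,

$$W^{-1}\bar KW^{-T}\preceq W^{-1}+W^{-T}+\sigma W^{-1}W^{-T}\preceq\frac{4+12\sigma}{\lambda}I .$$

Inverting gives (9) for $c=8+24\sigma$. □

### 5.1 Comparison with the AOR, SOR, Picard and SOR-like methods

The lower bounds below concern the convergence factor itself, and not a majorant such as $\rho(T)$.

**Lemma 5.5.** *Let $K=\Delta-L-L^T$ be a Stieltjes matrix, and let $v$ be as in (6). Let $M=\Gamma-P$ be nonsingular, with $\Gamma$ diagonal and $0\le P\le L$. Suppose that $v^TMv\ge\kappa$, where $\sqrt{2\delta}\le\kappa\le1$. Then $M^{-1}K$ has an eigenvalue in $(0,2\delta/\kappa]$.*

**Proof.** Put $t_0=2\delta/\kappa\le\kappa$. For $0\le t\le t_0$, the matrix $K-tM$ is a Z-matrix. The least real part of its eigenvalues is itself an eigenvalue, depends continuously on $t$, and is positive at $t=0$.

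Suppose the conclusion fails. Then $K-t_0M$ is a nonsingular M-matrix, so $(K-t_0M)z>0$ for some $z>0$ [2]. Multiply the $i$th inequality by $v_i^2/z_i$ and sum. The arithmetic–geometric mean inequality gives

$$0<v^T(\Delta-t_0\Gamma)v-2\sum_{i<j\le n}v_iv_j\sqrt{L_{ji}(L_{ji}-t_0P_{ji})}.$$

Since $\sqrt{1-a}\ge1-a/2-a^2/2$ on $[0,1]$, each square root is at least $L_{ji}-t_0P_{ji}/2-t_0^2L_{ji}/2$. As $v^TLv\le\frac12$, we reach the contradiction

$$0<\delta-t_0v^TMv+t_0^2v^TLv\le\delta-t_0\kappa+\tfrac12t_0^2\le0 .\qquad\square$$

**Theorem 5.6.** *Assume (S) and $2\delta\le\beta^2$. Each of the following methods has convergence factor at least $1-2\delta/\beta$:*

*i) MTS with any auxiliary matrices satisfying (4);*

*ii) AOR with $\omega>0$ and $0\le r\le\omega$, and in particular SOR with any $\omega>0$;*

*iii) iteration (2) with any nonsingular symmetric $M$, and in particular the Picard method;*

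*iv) for $B=I$, the SOR-like method (5) with any $\omega>0$.*

**Proof.** We may assume that the factor is less than $1$, so Lemma 2.4 applies. Note that $A\succeq|B|\succeq\beta D\succeq\beta\Delta$.

i) Since $v\ge0$, we have $v^TMv\ge v^T(D-L)v\ge v^TAv\ge\beta$. Apply Lemma 5.5 with $\kappa=\beta$.

ii) Put $\alpha=r/\omega\in[0,1]$, so that $M+M^T=(2/\omega-\alpha)D+\alpha A$. For $u=M^{-1}\bar Ke$, the identity underlying the Ostrowski–Reich theorem reads

$$\|e-u\|_{\bar K}^2-\|e\|_{\bar K}^2=-u^T(M+M^T-\bar K)u .$$

Since $\rho(I-M^{-1}\bar K)<1$, the matrix $M+M^T-\bar K$ cannot be negative semidefinite. But

$$M+M^T-\bar K=(2/\omega-\alpha)D-(1-\alpha)A-|B|\preceq\big(2/\omega-\alpha-(2-\alpha)\beta\big)D .$$

Hence $2/\omega-\alpha>(2-\alpha)\beta$, and so $M+M^T\succeq2\beta D$. Apply Lemma 5.5 again.

iii) The eigenvalues of $M^{-1}\bar K$ are real and lie in $(0,2)$. Therefore $M\succ\bar K/2\succeq\beta\Delta$. The least eigenvalue of $M^{-1}K$ is then positive and at most $v^TKv/v^TMv\le\delta/\beta$.

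iv) Let $a=\lambda_{\min}(A)$. Since $I\succeq\beta\Delta$, we have $1<a\le1+\delta/\beta$. Apply the argument of Lemma 2.4 to $x^*=\pm\mathbf 1$. It shows that the factor bounds the moduli of the roots of both equations

$$(\zeta+\omega-1)^2\mp\omega^2\zeta/a=0 .$$

The product of the roots is $(\omega-1)^2$, so $\omega<2$. The second polynomial must be positive at $\zeta=-1$, so $2-\omega>\omega/\sqrt a$.

Let $\zeta_1,\zeta_2$ be the roots of the first polynomial, with $|\zeta_2|\le|\omega-1|$. Then $|1-\zeta_2|\ge\min(\omega,2-\omega)\ge\omega/\sqrt a$ and $(1-\zeta_1)(1-\zeta_2)=\omega^2(1-1/a)$. Hence $|1-\zeta_1|\le\omega(a-1)/\sqrt a\le2\delta/\beta$. □

### 5.2 Sharpness

**Theorem 5.7.** *Let $0<\delta<1$, $\sigma>0$ and $\mu=1-\delta$. Put*

$$K=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix},\qquad B=\frac\sigma2I,\qquad A=K+B .$$

*i) Every nonsingular $M$ satisfies $1-\varrho(M)\le\sqrt{8\delta/(\sigma(2+\sigma))}$.*

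*ii) Every nonsingular $M$ of the form (3) with $L_1\ge0$ satisfies $1-\varrho(M)\le4\delta/\sigma$, for any real diagonal $D_1$.*

**Proof.** Assume that $\varrho=\varrho(M)<1$. By Lemma 2.4, the eigenvalues of $M^{-1}K$ have modulus at least $1-\varrho$, and those of $M^{-1}\bar K$ lie in the disc $|1-z|<1$. In any dimension, taking determinants gives

$$(1-\varrho)^n\le2^n\det K/\det\bar K . \tag{17}$$

Here $n=2$, $\det K\le2\delta$ and $\det\bar K\ge\sigma(2+\sigma)$. This proves i).

For ii), let $\ell=-M_{21}\le\mu$. Then

$$\operatorname{tr}\big((K+tI)^{-1}M\big)=\frac{(1+t)\operatorname{tr}M-\mu\ell}{(1+t)^2-\mu^2}.$$

Since $|1-z|<1$ implies $\operatorname{Re}(1/z)>\frac12$, this trace exceeds $1$ at $t=\sigma$. Hence

$$(1+\sigma)(\operatorname{tr}M-\mu\ell)>(1+\sigma)^2-\mu^2-\sigma\mu\ell\ge(1+\sigma)\sigma .$$

Taking $t=0$, we obtain $\sigma/(2\delta)<\operatorname{tr}(K^{-1}M)\le2/(1-\varrho)$. □

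Thus the order $\sqrt\delta$ in Theorem 5.3 is optimal for every fixed $\sigma>0$. For $\sigma\ge1$, the bound in i) is at most $5\sqrt\delta/(2+\sigma)$, so the dependence on $\sigma$ is also optimal. By ii), this order cannot be reached on the whole class without negative entries in $L_1$.

**Remark 5.8.** Theorem 5.3 remains true if each $|x_i|$ is replaced by any 1-Lipschitz function of $x_i$, since the potential still lies in $\mathcal F(K,\bar K)$. For this larger family and fixed $\sigma$ and $\beta>0$, the classical Chebyshev argument shows that the order is optimal for *each* pair $(A,B)$.

Indeed, fix a nonsingular $M$ and put $R(t)=I-M^{-1}(A-t|B|)$. For $|t|\le1$, this is the iteration matrix of a member of the family. At $t_0=1+\lambda_{\min}(|B|^{-1}K)\le1+\delta/\beta$, the matrix $R(t_0)$ fixes a vector $z$ with $z^Tz=1$.

Let $\gamma>\max_{|t|\le1}\rho(R(t))$. By compactness, the polynomials $z^TR(t)^kz$, of degree at most $k$, are bounded by $C\gamma^k$ on $[-1,1]$. They equal $1$ at $t_0$, so the extremal property of Chebyshev polynomials gives $1\le C\gamma^k\cosh(k\operatorname{arcosh}t_0)$. Hence $\gamma\ge e^{-\operatorname{arcosh}t_0}\ge1-\sqrt{2\delta/\beta}$.

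**Remark 5.9.** Positive definiteness alone cannot replace the Stieltjes assumption. Take $K=\delta I+(1-\delta)\mathbf 1\mathbf 1^T$ with $n\ge2$, $B=\frac\sigma2I$ and $A=K+B$. Then $K$ has unit diagonal and least eigenvalue $\delta$. By (17), every splitting satisfies $1-\varrho(M)\le2(\delta/\sigma)^{1-1/n}$, which excludes the order $\sqrt\delta$ for $n\ge3$.

### 5.3 Extension to linear complementarity problems

Let $K=\Delta-L-L^T$ be any Stieltjes matrix, and consider the LCP

$$z\ge0,\qquad Kz-b\ge0,\qquad z^T(Kz-b)=0 .$$

For a positive diagonal $\Omega$, its solution is $z=|x^*|+x^*$, where $x^*$ is the unique solution of (1) with

$$A=\Omega+K,\qquad B=\Omega-K . \tag{18}$$

Iteration (2) is then the modulus-based splitting method [1]. Here $B$ is not diagonal, and the residual need not be a gradient. A correction of $W$ compensates for this.

Scale $K$ as in Section 4, and take $W=Q+F$ from step 1 of Algorithm 1. Put $h_i=Q_{ii}/\Delta_i$, so that $|h_i|\le2$. Define the lower triangular matrix $Z$ by

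$$u^TZz=\sum w_{ij}(h_i-h_j)(u_i-u_j)z_i .$$

**Theorem 5.10.** *There are absolute constants $\tau,c>0$ with the following property. For every Stieltjes matrix $K$, take $\Omega=\Delta/\tau$ in (18) and $M=2c(W+\tau Z)$. Then $M$ has the form (3) with $D_1\ge0$, $L_1\le0$ and no fill-in, and (12) holds with $H=2K+\Omega$ for all $b$ and $x^{(0)}$. In particular,*

$$\varrho(M)\le1-\sqrt\delta/(8c).$$

*In contrast, if $\delta\le1/32$, then every positive diagonal $\Omega$ and every choice satisfying (4) give $\varrho(M)\ge1-8\delta$.*

**Proof.** Let $\tau\le1/64$ and $J=I-\tau K\Delta^{-1}$, so that $B=J\Omega$. Then

$$\tfrac12J^{-1}(Ax-B|x|-b)=J^{-1}Kx+\Omega\min(x,0)-\tfrac12J^{-1}b .$$

The matrix $J^{-1}K=(K^{-1}-\tau\Delta^{-1})^{-1}$ is symmetric and lies between $K$ and $2K$. The right side is therefore the gradient of some $E\in\mathcal F(K,H)$. Thus (2) is the iteration of Lemma 5.2 with $G=J^{-1}(W+\tau Z)$. We verify the hypotheses of that lemma. All implied constants below are absolute.

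Given $u$, put $y=J^{-T}u$ and $\hat y=\Delta^{-1}Ky$, so that $u=y-\tau\hat y$. The matrix $\Delta^{-1}K$ has spectrum in $(0,2]$ and is self-adjoint for the inner products defined by $\Delta$ and $K$. Hence

$$\|y\|_K,\ \|\hat y\|,\ \|\hat y\|_K\le4\|u\|_K .$$

For all vectors $a$ and $z$ we also have

$$|a^TQz|\le2\|a\|\|z\|,\qquad|a^TFz|\le\|a\|_K\|z\|,\qquad|a^TZz|\le4\|a\|_K\|z\| .$$

It follows that

$$u^TGz=(u+\tau\hat y)^T(W+\tau Z)z=u^TWz+O(\tau)\|u\|_K\|z\| . \tag{19}$$

For $z=u$ we need a smaller error term. We have

$$u^TGu=y^TWy+\tau(y^TZy-y^TQ\hat y)-\tau y^T(F+\tau Z)\hat y .$$

The last term is $O(\tau)\|u\|_K^2$. Since $y^TQ\hat y=\sum w_{ij}(h_iy_i-h_jy_j)(y_i-y_j)$, the definition of $Z$ gives

$$y^TZy-y^TQ\hat y=-\sum w_{ij}h_j(y_i-y_j)^2=O(1)\|u\|_K^2 .$$

Both $\|y\|_\Phi^2-\|u\|_\Phi^2$ and $\|y\|^2-\|u\|^2=2\tau\|y\|_K^2-\tau^2\|\hat y\|^2$ are $O(\tau)\|u\|_K^2$. By (10) and $K\preceq4\Phi$, the matrix $\Phi'=G+G^T-2\eta\Delta$ therefore satisfies

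$$u^T\Phi'u=(1+O(\tau))\|u\|_\Phi^2 .$$

As $\Phi\preceq\frac34K$, hypothesis (a) holds with $\Phi'$ when $\tau$ is small. By (11) and (19),

$$|u^T(G-Q)z|\le\big(\tfrac{\sqrt3}2+O(\tau)\big)\|u\|_{\Phi'}\|z\| ,$$

so (b) holds with $Y=\Delta$ when $\tau$ is small. Lemma 5.1 and (19) give $\|Gz\|_{\Delta^{-1}}\ge\|z\|/1000$ when $\tau$ is small. Fix an absolute $\tau$ meeting these three requirements. Since $Q+\Delta\preceq3\Delta$ and $H\preceq(4+1/\tau)\Delta$, hypothesis (c) holds for $c=6\cdot10^6(4+1/\tau)$. This proves (12).

For $i<j\le n$, the $(j,i)$ entry of $W+\tau Z$ is $-(\theta_i+\tau(h_i-h_j))w_{ij}\le-w_{ij}/8$. The $i$th diagonal entry is at least $(\frac18-4\tau)\Delta_i\ge\Delta_i/16$. Since $D=(1+1/\tau)\Delta$, the statements on $D_1$ and $L_1$ follow.

For the last assertion, we may assume $\varrho(M)<1$. Lemma 2.4 with $S=I$ gives $\varrho(M)\ge\rho(I-(M/2)^{-1}K)$. Under (4), $v^T(M/2)v\ge\frac12v^T(\Delta-L)v\ge\frac14$. Apply Lemma 5.5 to $M/2$ with $\kappa=\frac14$. □

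## 6 A model problem and comparisons

The figures in this section are consequences of the theorems. No machine experiments are reported.

**Example 6.1.** Let $K$ be the five-point Dirichlet Laplacian on an $m\times m$ grid, with diagonal entries $4$. Take $A=K+I$ and $B=I$. This is the family of [7, Example 6.2], with its shift parameter set to $1$. Here

$$\sigma=\frac12,\qquad\beta=\frac15,\qquad\frac4{(m+1)^2}\le\delta=1-\cos\frac\pi{m+1}\le\frac5{(m+1)^2}.$$

For $m\ge15$ we have $2\delta\le\beta^2$, and we obtain Table 1.

**Table 1:** Proved bounds for Example 6.1.

| Method | Ordering | $1-\varrho$ |
|---|---|---|
| MTS subject to (4) | any | $\le50/(m+1)^2$ |
| SOR, and AOR with $0\le r\le\omega$ | any | $\le50/(m+1)^2$ |
| Picard and SOR-like | any | $\le50/(m+1)^2$ |
| Algorithm 1, with $c$ from Theorem 5.3 | any | $\ge8\cdot10^{-8}/(m+1)$ |
| Corollary 5.4 | red–black | $\ge1/(80(m+1))$ |

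In the last row, the auxiliary matrices are

$$D_1=(35+80\sqrt\delta)I,\qquad L_1=-19L .$$

The methods in the first three rows need at least order $m^2$ iterations per digit in the worst case. This includes the Picard and SOR-like methods, which solve a system with $A$ at every step. The last two methods need $O(m)$ sparse triangular sweeps per digit.

## 7 Conclusion

Suppose that $B$ is diagonal and comparable in size to the diagonal of the Stieltjes matrix $A-|B|$. Then the sign of $L_1$ is what keeps the MTS method from a square-root rate. Over-relaxation within (2) does not give that rate, while an explicit nonpositive $L_1$ gives it globally and in every ordering. No splitting has a better order on the whole class. A corrected version of the construction accelerates the modulus-based method for all Stieltjes LCPs.

These results determine orders of convergence. The constants proved for arbitrary orderings are too large to predict performance at moderate sizes. The lower bounds do not cover Newton's method or sweeps that treat $|x_i|$ implicitly.
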